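\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\agents}{\mathcal A}
\newcommand{\views}{\mathcal B}
\newcommand{\sem}{\varepsilon}
\newcommand{\af}{\mathsf F}
\newcommand{\ddl}{\textsc{ddl}}
\newcommand{\lddl}{\mathcal L_{\mathrm{DDL}}}
\newcommand{\kmod}[1]{\mathcal K_{(#1,\sem)}}
\newcommand{\lmod}{\mathcal K^{D}_{(\views,\sem)}}
\newcommand{\start}{(\emptyset,\emptyset)}
\newcommand{\depth}[1]{|#1|^{\lozenge}}
\newcommand{\ddia}[1]{\langle #1\rangle}
\newcommand{\bisim}{\mathrel{\underline{\leftrightarrow}}}

\title{Consensus by delegation: A short proof of the shrinking theorem for
deliberative dynamic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We revisit the main theorem of Pedersen and Dyrkolbotn on deliberative dynamic
logic. It says that discarding the attacks which lie far from the arguments of
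a formula leaves the initial state of deliberation unchanged, up to a
bisimulation of the formula's depth. We give a short proof, for arbitrary views
and any argumentation semantics. The idea is to describe an update by naming,
for each pair of arguments, an agent who decides it. The same description can
be used before and after shrinking, so one equation gives both directions of
the bisimulation. We also show that truth at the initial state is decidable for
computable semantics in two cases: when the semantics is normal and gives every
finite framework an extension, and each argument has computable finite lists of
attackers and targets; and when the semantics is directional, and each argument
has a computable finite list of attackers.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the logic of \emph{deliberation} proposed by Pedersen and Dyrkolbotn
\cite{PD14,DP19}. Each agent holds a view of which arguments attack which, in
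the sense of Dung \cite{Dung}, and the group builds a joint framework by taking
up one argument at a time. Deliberative dynamic logic (\ddl) describes the
possible outcomes. Its models are infinite, and the main theorem about them,
\cite[Theorem~1]{PD14}, shows how to \emph{shrink} them: for a formula of modal
depth $n$, one may discard every attack outside distance $n$ of the arguments
it evaluates, and the initial states of the old and new models will be
$n$-bisimilar modulo those arguments.

The proof in \cite{PD14} unravels both models into trees of update sequences,
builds relations between the trees by induction, argues that these relations
descend to the models, and then treats the forth and back conditions
separately.\footnote{We know of no other proof. Our numbering and comparisons
refer to the preprint \cite{PD14}; we have not been able to consult the full
text of the proceedings version \cite{DP19}.} We dispense with all four steps.
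Every update can be obtained by \emph{delegating} each pair of arguments to an
agent, whose view settles whether it is an attack. A delegation does not
mention the views, so it can be carried out in both models. The bisimulation is
then the graph of an explicit function, and forth and back are one equation.

We remark that two ingredients come from the original proof: comparing states
by restricting their attacks, and noticing that $n$ updates cannot build a path
of length $n$. Our function is a bounded morphism of frames, a standard notion
in modal logic \cite{BRV}. The constraint on updates is known in graph
aggregation as unanimity together with groundedness, and a delegation is simply
a dictatorship chosen edge by edge; see Endriss and Grandi \cite{EG} for these
notions. Our contribution is to use this description to shorten the proof.
Bisimulation has also been applied to a different logic of dialogues on
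infinite frameworks, by Belardinelli, Grossi and Maudet \cite{BGM}.

The paper is organized as follows. Sections~\ref{sec:abt} and~\ref{sec:ddl}
recall what we need about argumentation and \ddl. In Section~\ref{sec:mcheck}
we prove the theorem, with no restriction on the views or the semantics. We
then turn to preservation of truth and to decidability, which do need
assumptions, and show by examples that those given in \cite{PD14} must be
supplemented. Section~\ref{sec:conc} concludes.

\section{Background on abstract argumentation}\label{sec:abt}

An \emph{argumentation framework} (AF) is a digraph $\af=(S,E)$, whose vertices
are called arguments and whose edges are called attacks. For a set $W$ we write
$E|_W=E\cap(W\times W)$ and $\af|_W=(S\cap W,E|_W)$. Connected components are
taken without regard to the direction of attacks, and $C(\af,\Phi)$ denotes the
subgraph formed by the components that meet $\Phi$.

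A \emph{semantics} $\sem$ assigns to each AF a set $\sem(\af)$ of
\emph{extensions}, which are sets of arguments with no internal attacks. The
remaining notions in this section play no part in the main theorem. They are
needed for its applications, and there only for finite AFs.

A semantics is \emph{normal} \cite{PD14} if the extensions of an AF are exactly
the unions obtained by choosing one extension of each component. We call it
\emph{total} if every finite AF has an extension. If $\sem$ is normal and
total, $\af$ is finite and $W$ is a union of components of $\af$, then
\begin{equation}\label{eq:trace}
\sem(\af|_W)=\{A\cap W \mid A\in\sem(\af)\}.
\end{equation}
Indeed, normality gives $\supseteq$, and for $\subseteq$ we complete an
extension of $\af|_W$ by choosing an extension of each remaining component.

Following Baroni and Giacomin \cite{BG}, a semantics is \emph{directional} if
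(\ref{eq:trace}) holds whenever $W\subseteq S$ is \emph{unattacked}, i.e.,
receives no attack from $S\setminus W$. The grounded, complete, preferred and
ideal semantics are directional \cite{BG}.

\section{Deliberative dynamic logic}\label{sec:ddl}

The definitions in this section are those of \cite{PD14}. Fix a finite
non-empty set $\agents$ of agents and a countably infinite set $\Pi$ of
arguments.

\begin{definition}\label{def:basis}
A \emph{basis} is a family $\views=(V_a)_{a\in\agents}$ of \emph{views}
$V_a\subseteq\Pi\times\Pi$. A set $X$ is \emph{faithful on} $S\subseteq\Pi$ if
$$\bigcap_{a\in\agents}V_a|_S\ \subseteq\ X\ \subseteq\
\bigcup_{a\in\agents}V_a|_S .$$
\end{definition}

\begin{definition}[Deliberative Kripke model]\label{def:model}
The points of $\kmod\views$ are the AFs $q=(S,E)$ such that $S\subseteq\Pi$ and
$E$ is faithful on $S$.
\begin{itemize}
\item For $p\in\Pi$, the \emph{$p$-successors} of $q$ are the points
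$(T,E\cup X)$, where $T=S\cup\{p\}$ and $X$ is faithful on $T$. Passing to one
of them is called an \emph{update} with $p$.
\item Each $A\in\sem(q)$ gives a \emph{labelling} of $q$. It assigns $1$ to the
members of $A$, $0$ to the arguments they attack in $q$, and $\frac12$ to all
other members of $\Pi$.
\end{itemize}
\end{definition}

The language $\lddl$ has two levels, given for $p\in\Pi$ by
$$\alpha::=p\mid\neg\alpha\mid\alpha\to\alpha,\qquad\qquad
\phi::=\blacklozenge\alpha\mid\neg\phi\mid\phi\wedge\phi\mid\ddia p\phi\mid
\lozenge\phi .$$
A labelling $\pi$ extends to the formulas $\alpha$ by the {\L}ukasiewicz rules
$\pi(\neg\alpha)=1-\pi(\alpha)$ and
$\pi(\alpha\to\beta)=\min\{1,1-\pi(\alpha)+\pi(\beta)\}$.

\begin{definition}[Satisfaction]\label{def:sat}
At a point $q$, the formula $\blacklozenge\alpha$ holds if $\pi(\alpha)=1$ for
some labelling $\pi$ of $q$. The formula $\ddia p\phi$ holds if $\phi$ holds at
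some $p$-successor of $q$, and $\lozenge\phi$ holds if $\ddia p\phi$ holds for
some $p\in\Pi$. The outer connectives $\neg$ and $\wedge$ are classical.
\end{definition}

We write $\depth\phi$ for the greatest nesting depth of the operators $\ddia p$
and $\lozenge$ in $\phi$, and $\Pi|_\phi$ for the set of arguments occurring in
$\phi$ within the scope of $\blacklozenge$.

\section{Model checking on finitary models}\label{sec:mcheck}

Two more definitions from \cite{PD14} are needed to state the theorem.

\begin{definition}\label{def:bisim}
Let $n\in\mathbb N$ and $\Phi\subseteq\Pi$. Points $q$ and $q'$ of two
deliberative Kripke models are \emph{$n$-bisimilar modulo $\Phi$}, written with
the symbol $\bisim^\Phi_n$, if there are relations
$Z_n\subseteq\dots\subseteq Z_0$ between the models such that, for all $i<n$
and $p\in\Pi$:
\begin{enumerate}
\item $q\,Z_n\,q'$;
\item if $v\,Z_0\,v'$, then $C(v,\Phi)=C(v',\Phi)$;
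\item if $v\,Z_{i+1}\,v'$, then for each $p$-successor $u$ of $v$ there is a
$p$-successor $u'$ of $v'$ with $u\,Z_i\,u'$;
\item if $v\,Z_{i+1}\,v'$, then for each $p$-successor $u'$ of $v'$ there is a
$p$-successor $u$ of $v$ with $u\,Z_i\,u'$.
\end{enumerate}
\end{definition}

The relation interpreting $\lozenge$ is the union of the $p$-successor
relations, so conditions 3 and 4 automatically hold for it as well.

\begin{definition}\label{def:shrink}
The \emph{$n$-vicinity} $D(\views,\Phi,n)$ is the set of arguments joined to
$\Phi$ by a path of at most $n$ attacks from $\bigcup_aV_a$, ignoring their
direction. We write $\views|_D=(V_a|_D)_{a\in\agents}$. The \emph{shrunk basis}
for $\phi$ is $\rho_\phi(\views)=\views|_D$, where
$D=D(\views,\Pi|_\phi,\depth\phi)$.\footnote{Definition~10 of \cite{PD14} is
printed with $V_a\cap D(V_a,\ldots)$, but the proof there restricts attacks to
$D\times D$ for the common vicinity $D$, as we do. A separate vicinity for each
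agent cannot be meant. For $V_a=\{(r,p)\}$, $V_b=\{(s,r)\}$ and
$\phi=\lozenge\lozenge\lozenge\blacklozenge p$, it would discard $(s,r)$, which
three updates can place in the component of $p$.}
\end{definition}

Now call any function $f:\Pi\times\Pi\to\agents$ a \emph{delegation}, and let
$$V_f=\{e\in\Pi\times\Pi\mid e\in V_{f(e)}\}$$
be the attack relation we get when each pair $e$ is decided by agent $f(e)$.
For instance, if two agents disagree about exactly two pairs, then the four
ways of delegating those pairs produce the four faithful sets on $\Pi$.

\begin{lemma}\label{lem:deleg}
The sets faithful on $S$ are exactly the sets $V_f|_S$, for $f$ a delegation.
\end{lemma}

\begin{proof}
A set $X\subseteq S\times S$ is faithful on $S$ just when each pair in $X$
belongs to some view, and each other pair in $S\times S$ is missing from some
view. This says that for every $e\in S\times S$ we can choose an agent $f(e)$
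who agrees with $X$ about $e$. The other values of $f$ are irrelevant. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every basis $\views$, semantics $\sem$ and formula $\phi\in\lddl$,
$$\big(\kmod\views,\start\big)\ \bisim^{\Pi|_\phi}_{\depth\phi}\
\big(\kmod{\rho_\phi(\views)},\start\big).$$
\end{theorem}

\begin{proof}
Let $n=\depth\phi$, $\Phi=\Pi|_\phi$ and $D=D(\views,\Phi,n)$. For a point
$q=(S,E)$ of $\kmod\views$, put $h(q)=(S,E|_D)$. A delegation $f$ yields $V_f$
in $\views$ and $V_f|_D$ in $\views|_D$. So by Lemma~\ref{lem:deleg}, $h(q)$ is
a point of the shrunk model, and the $p$-successors of $q$ and of $h(q)$ are,
respectively,
\begin{equation}\label{eq:key}
u_f=(T,\ E\cup V_f|_T)\qquad\text{and}\qquad
(T,\ E|_D\cup V_f|_{T\cap D})=h(u_f),
\end{equation}
where $T=S\cup\{p\}$ and $f$ ranges over all delegations. For $0\le i\le n$,
let
$$Z_i=\{(q,h(q))\mid q\text{ has at most }n-i\text{ arguments}\}.$$
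These relations are nested and satisfy condition~1. An update adds at most one
argument, so (\ref{eq:key}) gives conditions 3 and 4: use the same $f$ on both
sides.

For condition~2, let $q$ have at most $n$ arguments. Each argument of
$C(q,\Phi)$ is then joined to $\Phi$ by a path of fewer than $n$ attacks, all
taken from the views, and so lies in $D$. Thus $h$ deletes no attack of
$C(q,\Phi)$. As it keeps all arguments and adds no attacks,
$C(h(q),\Phi)=C(q,\Phi)$. \qed
\end{proof}

This completes the proof of the main theorem. Notice that it works for any $D$
containing the arguments at distance less than $n$ from $\Phi$.

We turn to model checking. Even when $D$ is finite, the shrunk model has
infinitely many points, since any argument can still be taken up. To get a
finite model we discard the arguments outside $D$ as well as their attacks.

\begin{definition}\label{def:local}
For $D\subseteq\Pi$, the \emph{local model} $\lmod$ consists of the points of
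$\kmod\views$ whose arguments all lie in $D$, with their usual labellings. The
$p$-successors of $q$ in it are the AFs $u|_D$, for $u$ a $p$-successor of $q$
in $\kmod\views$. Satisfaction is as in Definition~\ref{def:sat}.
\end{definition}

By Lemma~\ref{lem:deleg}, if $q=(S,E)$ is any point of $\kmod\views$, then
$q|_D$ is a point of the local model. In the notation of (\ref{eq:key}), its
$p$-successors there are
\begin{equation}\label{eq:local}
(T\cap D,\ E|_D\cup V_f|_{T\cap D})=u_f|_D ,
\end{equation}
with $f$ ranging over all delegations. In particular, the local model depends
on the basis only through $\views|_D$. We write $D^-(\views,\Phi,n)$ for the
set of arguments from which a \emph{directed} path of at most $n$ attacks from
$\bigcup_aV_a$ leads to $\Phi$.

\begin{proposition}\label{prop:truth}
Let $\phi\in\lddl$, $n=\depth\phi$ and $\Phi=\Pi|_\phi$. Suppose that either
\begin{enumerate}
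\item[(a)] $\sem$ is normal and total, and $D\supseteq D(\views,\Phi,n)$, or
\item[(b)] $\sem$ is directional, and $D\supseteq D^-(\views,\Phi,n)$.
\end{enumerate}
Then $\phi$ has the same truth value at $\start$ in $\kmod\views$, in $\lmod$
and in $\kmod{\views|_D}$. In both cases, the last model may be taken to be
$\kmod{\rho_\phi(\views)}$.
\end{proposition}

\begin{proof}
We show by induction on subformulas $\psi\in\lddl$ of $\phi$ that, for all
points $q=(S,E)$ with $|S|+\depth\psi\le n$,
$$\kmod\views,q\models\psi\iff\lmod,q|_D\models\psi .$$
The Boolean cases are immediate. The modal cases follow from (\ref{eq:local}),
since an update adds at most one argument.

For $\psi=\blacklozenge\alpha$, let $W$ be the set of arguments from which a
path in $q$ leads to $\Phi\cap S$, ignoring direction in case (a) and following
it in case (b). Since $|S|\le n$, we have $W\subseteq D$. Hence $q$ and $q|_D$
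induce the same AF on $W$, and in both of them $W$ is a union of components in
case (a) and unattacked in case (b). By (\ref{eq:trace}), their extensions have
the same intersections with $W$. These intersections determine the labels on
$\Phi\cap S$, because $W$ contains this set and its attackers. The members of
$\Phi\setminus S$ are labelled $\frac12$ on both sides. So the same labellings
of $\Phi$ arise, and the induction is complete.

Taking $\psi=\phi$ and $q=\start$ gives the claim for the first two models. The
same argument applies to $\views|_D$, which has the same local model and no
larger vicinities. Finally, $D=D(\views,\Phi,n)$ is allowed in both cases. \qed
\end{proof}

To speak of algorithms, we identify $\Pi$ with $\mathbb N$ and call $\sem$
\emph{computable} if its extensions can be computed for finite AFs. The
condition on views in (b) below is that they are \emph{computably finitary}, a
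notion of Andrews and San Mauro; see \cite[Definition~5]{XL}.

\begin{corollary}\label{cor:dec}
Let $\sem$ be computable. It is decidable whether
$\kmod\views,\start\models\phi$, given $\phi$, provided that either
\begin{enumerate}
\item[(a)] $\sem$ is normal and total, and in each view every argument has
finitely many attackers and finitely many targets, whose lists can be computed
from it, or
\item[(b)] $\sem$ is directional, and in each view every argument has finitely
many attackers, whose list can be computed from it.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $D$ be the least set allowed by the corresponding case of
Proposition~\ref{prop:truth}. It is finite, and we can compute both $D$ and
$\views|_D$. The local model has at most $2^{|D|+|D|^2}$ points, and their
labellings are computable. In (\ref{eq:local}) only the values of $f$ on
$D\times D$ matter, and all $p\notin D$ give the same successors. So we can
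compute every successor relation, as well as their union, and evaluate $\phi$
in this finite model. \qed
\end{proof}

We remark that the discussion around the theorem in \cite{PD14} assumes only
normality and finitely many attackers. Neither of its two applications holds in
that generality.

First, truth need not be preserved. The stable semantics, whose extensions are
the conflict-free sets attacking every other argument, is normal but not total.
Take one agent with the view $\{(r,r)\}$, and let $p\neq r$. Then
$\ddia r\blacklozenge(p\to p)$ is false at $\start$, since a single
self-attacking argument admits no stable extension. After shrinking, the view
is empty and the formula is true.

Second, computable lists of attackers do not give decidability, even for a
total semantics. The naive semantics, whose extensions are the maximal
conflict-free sets, is normal, total and computable. Take distinct arguments
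$p_k$ and $r_{k,t}$, for $k,t\in\mathbb N$, and one agent, for whom $p_k$
attacks $r_{k,t}$ just when the $k$th Turing machine halts within $t$ steps.
There are no other attacks, so each argument has at most one attacker, which we
can compute. The formula $\ddia{p_k}\lozenge\blacklozenge(p_k\to\neg p_k)$ says
that, after updates with $p_k$ and one further argument, some extension omits
$p_k$. It is true at $\start$ exactly when $p_k$ has a target, that is, when
the $k$th machine halts.

Finally, we read the word ``tractable'' in \cite[Section~4]{PD14} as
``decidable'', the word used in Section~2 of that paper. For one agent with a
view on $p_1,\dots,p_m$, the formula
$\ddia{p_1}\cdots\ddia{p_m}\blacklozenge p_1$ says that some extension contains
$p_1$, and for the preferred semantics this is already NP-hard to decide
\cite{DT}.

\section{Conclusion and future work}\label{sec:conc}

We have proved the shrinking theorem for \ddl\ by describing updates as
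delegations, which are the same for every basis. What remains is one equation
between successors and a bound on the length of paths. The same equation, with
the distant arguments also discarded, gives a finite model under the
assumptions of Corollary~\ref{cor:dec}.

The modal depth enters the proof only through the bound on paths, whereas
(\ref{eq:key}) and (\ref{eq:local}) hold at every point and for every $D$. They
may therefore be useful for the iterated modalities suggested in \cite{PD14}.
For these the number of updates is unbounded, and one would need a different
reason why finitely many arguments suffice. We leave this question open.

\end{document}
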